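\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\def\dep{\mathord{=}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}

\title{Approximate Functional Dependencies over Monoids---Limits of Axiomatisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate functional dependency holds once rows of limited total weight have been deleted. Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen (2026) showed that V\"a\"an\"anen's rules for these dependencies are incomplete, although complete for unary atoms with rational approximations. They asked whether taking the weights from another totally ordered commutative monoid could help. We answer this for all such monoids with least element zero. If addition is idempotent, the rules are complete. Otherwise no sound system with a bounded number of premises per rule is complete. For unary atoms we prove a second dichotomy, over well-ordered and in particular over finitely generated monoids: the unary rules are complete if the monoid is naturally ordered, and otherwise no bounded system of unary rules is. Over submonoids of the non-negative reals, the unary rules are complete exactly in the cyclic and dense cases. In the remaining cases, such as $\{0,2,3,4,\dots\}$, unary implication has no bounded axiomatisation and is coNP-hard.
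\end{abstract}

\section{Introduction}

Implication among functional dependencies is captured by Armstrong's rules \cite{Armstrong}. Kivinen and Mannila \cite{KM} proposed several ways to measure how far a relation is from satisfying a dependency, among them the number or the fraction of rows that must be deleted. V\"a\"an\"anen \cite{Vaananen} used the fraction to define approximate dependence atoms in team semantics, and gave a version of Armstrong's rules in which errors add up under transitivity.

Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen \cite{FHHH} found an entailment that these rules miss, and proved that the rules suffice for unary atoms with rational approximations. They suggested that the difficulty might come from the arithmetic of the real or rational numbers. To test this, they defined approximate dependence for teams annotated, in the manner of \cite{GKT}, by an arbitrary totally ordered positive commutative monoid $K$. They also asked whether counting deleted rows absolutely, which is the case $K=\N$, would make a complete axiomatisation easier to obtain.

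We determine how much can be gained in this way. Call an axiomatisation \emph{bounded} if there is a bound on the number of premises of its rules. It may have infinitely many rules, with arbitrary side conditions on the approximations. Our first result is that a bounded axiomatisation exists only when addition in $K$ is the maximum operation, and that V\"a\"an\"anen's rules are then already complete (Theorem~\ref{thm:main}). This holds for every $K$, including monoids that are non-cancellative or contain infinitesimals.

For unary atoms the boundary lies elsewhere. Over a well-ordered $K$, the unary completeness theorem of \cite{FHHH} survives exactly when smaller weights can be subtracted from larger ones. When it fails, no bounded set of unary rules repairs it (Theorem~\ref{thm:unary}). We also classify the submonoids of $\Rp$, where failure comes with coNP-hardness (Theorems~\ref{thm:real} and~\ref{thm:hard}). For example, unary implication over $\N$ is a shortest path problem, but it becomes coNP-hard if the single weight $1$ is forbidden.

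The closest classification we know is the dichotomy of Hannula, Ismikhanov and Virtema \cite{HIV} for inclusion dependencies over monoids, where both sides are finitely axiomatisable. Exact functional dependencies on annotated relations are studied in \cite{BHKPV,Hirvonen}. The easy direction of our first result, completeness for the maximum operation, is essentially the logic of possibilistic functional dependencies of Link and Prade \cite{LP}.

\section{Definitions}

Throughout, a \emph{monoid} is a commutative monoid $(K,+,0)$ with a total order in which $0$ is least and $a\leq b$ implies $a+c\leq b+c$. This is the class proposed in \cite{FHHH}. For $n\in\N$, we write $na$ for the sum of $n$ copies of $a$. The monoid is \emph{idempotent} if $2a=a$ for all $a$; equivalently, $a+b=\max\{a,b\}$. It is \emph{naturally ordered} if for all $a\leq b$ there is $c$ with $a+c=b$.

Fix a countably infinite set of variables. A \emph{$K$-team} $X$ is a finite set of assignments, called rows, each with a weight $w(s)\in K$. The weight $w(Y)$ of $Y\subseteq X$ is the sum of the weights of its rows. We regard tuples of variables as finite sets and write $xy$ for $x\cup y$. An \emph{$x$-class} is a maximal set of rows that agree on $x$.

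\begin{definition}[\cite{FHHH}]
A \emph{deletion set} for $(x,y)$ is a set $Y\subseteq X$ such that any two rows outside $Y$ that agree on $x$ also agree on $y$. Let $\err_X(x,y)$ be the least weight of a deletion set. For $p\in K$, we write $X\models\dep_p(x,y)$ if $\err_X(x,y)\leq p$.
\end{definition}

We discard rows of weight $0$. Rows that agree on all variables under consideration can be merged by adding their weights, which changes no error. For the same reason we may list a row more than once. A union of deletion sets for $(x,y)$ and $(y,z)$ is a deletion set for $(x,z)$, so
\begin{equation}\label{eq:triangle}
\err(x,z)\leq\err(x,y)+\err(y,z).
\end{equation}
By monotonicity of addition, a deletion set of least weight is obtained by keeping a heaviest $xy$-class in each $x$-class.

We write $\Sigma\models\tau$ if every $K$-team satisfying $\Sigma$ satisfies $\tau$. Sets of premises are always finite. An atom $\dep_p(x,y)$ is \emph{unary} if $|x|\leq1$ and $|y|=1$. This includes the constancy atoms $\dep_p(y)$, in which $x$ is empty.

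\begin{definition}[after \cite{Vaananen,FHHH}]
The system $\mathbf A_K$ has the following sound rules.
\begin{itemize}
\item[(A1)] $\dep_0(xy,x)$.
\item[(A2)] $\dep_p(x,y)$, if $p$ is the greatest element of $K$.
\item[(A$_{34}$)] If $\dep_p(x,y)$, then $\dep_p(x,xy)$.
\item[(A6)] If $\dep_p(x,y)$ and $\dep_q(y,z)$, then $\dep_{p+q}(x,z)$.
\item[(A7)] If $\dep_p(x,y)$ and $p\leq q$, then $\dep_q(x,y)$.
\end{itemize}
The system $\mathbf A^1_K$ has the unary instances of A1, A2, A6 and A7, together with the rule (A3$^1$): if $\dep_p(y)$, then $\dep_p(u,y)$.
\end{definition}

\begin{definition}
For $k\geq1$, we write $\Sigma\vdash_k\tau$ if $\tau$ ends a finite sequence of atoms, each of which belongs to $\Sigma$ or is entailed over $K$ by at most $k$ earlier atoms. We write $\Sigma\vdash^1_k\tau$ if all atoms in the sequence can be taken to be unary. Implication over $K$ has a \emph{bounded axiomatisation} if there is $k$ such that $\Sigma\models\tau$ always implies $\Sigma\vdash_k\tau$. For unary implication we use the same definition with unary $\Sigma,\tau$ and with $\vdash_k^1$.
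\end{definition}

Thus $\vdash_k$ may use every sound rule with at most $k$ premises. Intermediate atoms may contain new variables and new approximations.

\section{Missing Rules over Every Non-Idempotent Monoid}

We begin with a missing rule for absolute approximations.

\begin{example}\label{ex:four}
Over $\N$, take the premises $\dep_1(x,v_i)$ for $1\leq i\leq4$ and $\dep_0(v_iv_j,y)$ for $i<j$. They entail $\dep_1(x,y)$. To see this, call two rows conflicting if they agree on $x$ but not on $y$, and split all rows into copies of weight $1$. If no single row meets every conflict, there are two disjoint conflicts or a triangle of conflicts. The row deleted for $v_i$ misses one of these at most three conflicts. Two indices $i,j$ therefore miss the same conflict, contradicting $\dep_0(v_iv_j,y)$.

A derivation of $\dep_1(x,y)$ in $\mathbf A_\N$ could use only one of the premises $\dep_1(x,v_i)$, and one is not enough.
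\end{example}

The example suggests a family of rules in which any $t$ of the variables $v_i$ determine $y$. Write $[N]=\{1,\dots,N\}$ and $v_I=\{v_i\mid i\in I\}$. For $a\in K$, $t\geq2$ and $N=200t$, let
\[
\Sigma_t=\{\dep_a(x,v_i),\ \dep_0(y,v_i)\mid i\in[N]\}\cup\{\dep_0(v_I,y)\mid I\subseteq[N],\ |I|=t\}\cup\{\dep_{2a}(x,y)\}.
\]

\begin{prop}\label{prop:threshold}
Assume one of the following.
\begin{itemize}
\item[(i)] There is $h\in K$ with $4h<5h$, and $a=2h$, $p=3h$.
\item[(ii)] Every sum of at least five elements of $K$ equals the sum of its five largest terms, and $p=a<2a$.
\end{itemize}
Then $\Sigma_t\models\dep_p(x,y)$, but $\Sigma_t\not\vdash_k\dep_p(x,y)$ if $2^{t-2}>k$.
\end{prop}

In case (i) we compare weights in $K$ with real numbers and use an averaging argument. Case (ii) is a pigeonhole argument like that in Example~\ref{ex:four}. The two cases leave out monoids in which the multiples of each element stabilise quickly, while long sums of different elements keep growing. Such monoids contain a special configuration. Given $e>0$ with $2e=e$, call $c\in K$ \emph{$e$-small} if $4c<e$.

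\begin{lem}\label{lem:config}
Suppose that $4c=5c$ for all $c\in K$, and that some finite sum exceeds the sum of its five largest terms. Then there are $b,e,p\in K$ with $0<e=2e\leq b$ and $p<b+e$ such that
\begin{itemize}
\item[(T1)] if $c$ is a finite sum of $e$-small elements, then $b+c\leq p$;
\item[(T2)] if $d+c\leq b$ and $d+e>p$, then $c$ is $e$-small.
\end{itemize}
\end{lem}

For these parameters we use the premises
\[
\Theta_N=\{\dep_b(x,v_i),\ \dep_0(v_i,u)\mid i\in[N]\}\cup\{\dep_e(u,y),\ \dep_0(v_1\dots v_N,y)\}.
\]
For $N=2$ they have essentially the shape of the missing rule in \cite{FHHH}.

\begin{prop}\label{prop:tight}
For $b,e,p$ as in Lemma~\ref{lem:config} and $N>k$, we have $\Theta_N\models\dep_p(x,y)$, but $\Theta_N\not\vdash_k\dep_p(x,y)$.
\end{prop}

Together the two families cover every monoid that is not idempotent.

\begin{thm}\label{thm:main}
For every monoid $K$, the following are equivalent.
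\begin{enumerate}
\item $K$ is idempotent.
\item $\mathbf A_K$ is complete.
\item Implication over $K$ has a bounded axiomatisation.
\end{enumerate}
If $K$ is not idempotent, then for each $k$ there are $\Sigma$ and $\tau$ with $\Sigma\models\tau$ and $\Sigma\not\vdash_k\tau$, such that every atom in $\Sigma\cup\{\tau\}$ has one or two variables on the left and one on the right.
\end{thm}

An $\N$-team can be turned into an ordinary team by splitting each row into copies that differ on a dummy variable. The case $K=\N$ thus shows that absolute approximations on ordinary teams have no bounded axiomatisation either.

\section{Restricted Completeness Theorems}

We now restrict attention to unary atoms. The completeness proof in \cite{FHHH}, like those for approximate inclusion in \cite{Haggblom}, builds a counterexample in steps of a common unit. A monoid need not have such a unit, but it is enough to be able to subtract.

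\begin{prop}\label{prop:complete}
If $K$ is naturally ordered, or is a dense submonoid of $\Rp$, then $\mathbf A^1_K$ is complete for unary atoms.
\end{prop}

This covers $\N$, $\Rp$ and $[0,1]$ with truncated addition. Without subtraction, new unary rules can appear.

\begin{example}\label{ex:23}
Over $K=\{0,2,3,4,\dots\}$ we have
\[
\{\dep_3(x,y),\ \dep_0(y,u),\ \dep_2(x,u),\ \dep_2(u,y)\}\models\dep_2(x,y).
\]
Indeed, suppose that $\err(x,y)=3$. Keeping heaviest classes deletes a single row, of weight $3$. If $u$ distinguishes this row from the rows kept in its $x$-class, then $\err(x,u)\geq3$. Otherwise $\err(x,u)=0$, and $\err(x,y)\leq2$ by \eqref{eq:triangle}. Both are impossible. The system $\mathbf A^1_K$ gives only $\dep_3(x,y)$.
\end{example}

The example depends on a weight that cannot be divided. We isolate two ways in which this can happen.

\begin{definition}\label{def:obstruction}
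A pair $a<b$ in $K$ is an \emph{obstruction} if it has one of the following types.
\begin{itemize}
\item \emph{Type 1:} $b<a+b$, and the elements strictly below $b$ are closed under addition. We then put $p=b$ and $q=a$.
\item \emph{Type 2:} $b\leq2a$, and whenever $c\leq c'$ and $a<c+c'\leq b$, we have $a<c'$ and $a+c=a$. We then put $p=a$ and $q=0$.
\end{itemize}
\end{definition}

Given an obstruction, let $\Phi_n$ consist of the unary atoms
\begin{gather*}
\dep_b(x,z_i),\quad \dep_p(z_i,y)\qquad(0\leq i\leq2n),\\
\dep_0(z_i,z_j)\qquad(0\leq i,j\leq 2n,\ i\text{ even},\ |i-j|=1),\\
\dep_q(z_0,y),\qquad\dep_a(x,z_{2n}).
\end{gather*}
The atoms in the middle line form a zigzag. If $\dep_p(x,y)$ fails, an indivisible error is passed along the zigzag from $z_0$ to $z_{2n}$, where it is too large. The intermediate steps depend on the assumed failure, and we show that unary atoms cannot record them.

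\begin{prop}\label{prop:fence}
If $K$ has an obstruction and $n>k$, then $\Phi_n\models\dep_p(x,y)$, but $\Phi_n\not\vdash^1_k\dep_p(x,y)$.
\end{prop}

For two broad classes of monoids, one of Propositions~\ref{prop:complete} and~\ref{prop:fence} always applies.

\begin{thm}\label{thm:unary}
Let $K$ be well-ordered, for instance finitely generated. The following are equivalent.
\begin{enumerate}
\item $K$ is naturally ordered.
\item $\mathbf A^1_K$ is complete for unary atoms.
\item Unary implication over $K$ has a bounded axiomatisation.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:real}
Let $K$ be a submonoid of $\Rp$. If $K$ is dense or cyclic, that is, of the form $g\N$, then $\mathbf A^1_K$ is complete for unary atoms. Otherwise unary implication over $K$ has no bounded axiomatisation.
\end{thm}

The dense monoid $\mathbb Q_{\geq0}+\sqrt2\,\N$ is not naturally ordered. Hence the well-ordering assumption cannot be dropped from Theorem~\ref{thm:unary}.

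\section{Complexity of Unary Implication}

To test whether $\mathbf A_K^1$ derives $\dep_p(x,y)$, regard each premise $\dep_r(u,v)$ as an edge of length $r$ from $u$ to $v$, and each constancy premise as an edge from $x$. Unless A2 applies, the atom is derivable exactly when there is a path of length at most $p$ from $x$ to $y$. Whenever $\mathbf A_K^1$ is complete, unary implication can therefore be decided with polynomially many additions and comparisons. On the other side of Theorem~\ref{thm:real}, indivisible rows can encode truth values.

\begin{thm}\label{thm:hard}
Let $K$ be a submonoid of $\Rp$ that is neither cyclic nor dense. Then unary implication over $K$ is coNP-hard, even with approximations from a fixed set of at most four elements. For $K=\{0,2,3,4,\dots\}$, the set $\{0,2,3,4\}$ suffices.
\end{thm}

\section{Conclusion and Future Work}

The incompleteness found in \cite{FHHH} is not specific to the reals or the rationals. One element with $a<a+a$ is enough to cause it, and to rule out every bounded repair. Unary completeness is more robust, and over finitely generated monoids it holds exactly when subtraction is possible.

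In each class that we have classified, either V\"a\"an\"anen's rules are complete or no bounded system is. We do not know whether this remains true for unary atoms over arbitrary monoids. The lexicographic product of $\Rp$ and $\N$ is a natural test case. It also remains to classify the complexity of unary implication over finite monoids that are not naturally ordered.

\begin{thebibliography}{99}
\bibitem{Armstrong} W.~W. Armstrong, Dependency structures of data base relationships, in: IFIP Congress, 1974, pp.~580--583.
\bibitem{KM} J.~Kivinen, H.~Mannila, Approximate inference of functional dependencies from relations, Theoretical Computer Science 149 (1995) 129--149.
\bibitem{Vaananen} J.~V\"a\"an\"anen, The logic of approximate dependence, in: Rohit Parikh on Logic, Language and Society, Springer, 2017, pp.~227--234.
\bibitem{FHHH} N.~Fr\"ohlich, M.~H\"aggblom, \AA.~Hirvonen, M.~Hirvonen, Approximate functional dependencies---implication problem revisited, 2026. arXiv:2608.16570.
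\bibitem{GKT} T.~J. Green, G.~Karvounarakis, V.~Tannen, Provenance semirings, in: PODS, 2007, pp.~31--40.
\bibitem{HIV} M.~Hannula, T.~Ismikhanov, J.~Virtema, Dichotomy for axiomatising inclusion dependencies on K-databases, 2026. arXiv:2602.18390.
\bibitem{BHKPV} T.~Barlag, M.~Hannula, J.~Kontinen, N.~Pardal, J.~Virtema, Locally consistent K-relations: entailment and axioms of functional dependence, 2025. arXiv:2505.11057.
\bibitem{Hirvonen} M.~Hirvonen, Implication problems over positive semirings, 2025. arXiv:2510.08112.
\bibitem{LP} S.~Link, H.~Prade, Possibilistic functional dependencies and their relationship to possibility theory, IEEE Transactions on Fuzzy Systems 24 (2016) 757--763.
\bibitem{Haggblom} M.~H\"aggblom, Axiomatizing approximate inclusion, 2025. arXiv:2505.19834.
\bibitem{CFP} M.~A. Casanova, R.~Fagin, C.~H. Papadimitriou, Inclusion dependencies and their interaction with functional dependencies, Journal of Computer and System Sciences 28 (1984) 29--59.
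\bibitem{Dijkstra} E.~W. Dijkstra, A note on two problems in connexion with graphs, Numerische Mathematik 1 (1959) 269--271.
\bibitem{GJ} M.~R. Garey, D.~S. Johnson, Computers and Intractability, Freeman, 1979.
\end{thebibliography}

\appendix
\section{Proofs}

We first introduce two tools, and then prove the results in the order in which they were stated.

Let $\Delta_1,\dots,\Delta_m$ be sets of variables and $c_1,\dots,c_m\in K$. The \emph{star}
\[
\St\bigl((\Delta_1,c_1),\dots,(\Delta_m,c_m)\bigr)
\]
has a central row of weight $\max_ic_i$, with value $0$ everywhere. For each $i$ it also has a \emph{satellite} of weight $c_i$, with value $i$ on $\Delta_i$ and $0$ elsewhere. Satellite $i$ \emph{separates} $(L,R)$ if $\Delta_i\cap L=\emptyset$ and $\Delta_i\cap R\neq\emptyset$. A satellite outside the $L$-class of the centre is alone in its $L$-class. Inside the $L$-class of the centre, each separating satellite is alone in its $LR$-class, and the class of the centre is a heaviest one. Hence, in a star,
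\begin{equation}\label{eq:star}
\err(L,R)=\sum_{i\text{ separates }(L,R)}c_i.
\end{equation}
All errors in stars below are read off from this formula.

The second tool is a probabilistic form of the usual method for excluding $k$-ary axiomatisations, which is to exhibit a set closed under $k$-ary entailment \cite{CFP}.

\begin{lem}\label{lem:gap}
Let $X$ be drawn at random from a finite family of $K$-teams, and let $0\leq\varepsilon<1$. Suppose that $\tau$ always fails in $X$, and that each member of $\Sigma$ fails with probability at most $\varepsilon$. Suppose also that every atom entailed by $\Sigma$ fails with probability either at most $\varepsilon$ or greater than $k\varepsilon$. Then $\Sigma\not\vdash_k\tau$. If the last assumption is made only for unary atoms, then $\Sigma\not\vdash^1_k\tau$.
\end{lem}

\begin{proof}
We show by induction that every atom in a derivation fails with probability at most $\varepsilon$. An atom entailed by at most $k$ earlier atoms fails with probability at most $k\varepsilon$, by the union bound. It is also entailed by $\Sigma$, so this probability is at most $\varepsilon$. Thus $\tau$ never appears.
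\end{proof}

\subsection{Arbitrary atoms}

The next lemma compares sums in $K$ with real sums. It uses the merging argument familiar from Kraft's inequality.

\begin{lem}\label{lem:kraft}
For every $h\in K$ there is a non-decreasing map $\mu\colon K\to[0,2]$ such that, for all $c_1,\dots,c_l\in K$,
\begin{itemize}
\item[(a)] if $\sum_i\mu(c_i)<1$, then $\sum_ic_i\leq h$;
\item[(b)] if $\sum_ic_i<5h$, then $\sum_i\mu(c_i)<10$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\mu(c)=2$ if $c>h$, and otherwise $\mu(c)=\inf\{2^{-j}\mid j\in\N,\ 2^jc\leq h\}$. The map is non-decreasing, and its values are $0$ or powers of two. If $\mu(c)\leq1$, then $\mu(2c)=2\mu(c)$.

Suppose that $c\leq c'$ and $\mu(c)=\mu(c')\leq1$. From $2c\leq c+c'\leq2c'$ we get $\mu(c+c')=\mu(c)+\mu(c')$. Replacing two such terms by their sum preserves both $\sum_ic_i$ and $\sum_i\mu(c_i)$. We may therefore assume that no value of $\mu$ other than $2$ occurs twice.

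In (b), at most four terms have value $2$, and the other values sum to less than $2$.

In (a), order the terms so that $\mu(c_1)<\dots<\mu(c_l)\leq\frac12$. We claim that $\mu(c_1+\dots+c_i)\leq2\mu(c_i)$, which is clear for $i=1$. If it holds for $i$, then both $c_1+\dots+c_i$ and $c_{i+1}$ have value at most $\mu(c_{i+1})$. Their sum is at most twice the larger of the two, so the claim holds for $i+1$. Thus the whole sum has value at most $1$, which means that it is at most $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
\emph{Entailment.} Let $X\models\Sigma_t$. Since $y$ determines every $v_i$, after merging rows we may assume that distinct rows of an $x$-class differ on $y$. Fix an ordering of the rows by non-increasing weight. The \emph{rank} $r(s)$ of a row is the number of earlier rows in its $x$-class. Let $S$ be the set of rows of positive rank. Then
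\[
\err(x,y)=w(S)\leq2a.
\]

For each $x$-class $Q$ and each $i\in[N]$, choose a heaviest $xv_i$-class $Q_i\subseteq Q$. Let $U_i\subseteq S$ be the union, over all $Q$, of the sets $Q_i$ with their first rows removed. If $Q_i$ contains the first row of $Q$, then $(S\setminus U_i)\cap Q=Q\setminus Q_i$. Otherwise $(S\setminus U_i)\cap Q$ arises from $Q\setminus Q_i$ by replacing the first row of $Q$ with the first row of $Q_i$, which is no heavier. Therefore
\begin{equation}\label{eq:rest}
w(S\setminus U_i)\leq\err(x,v_i)\leq a.
\end{equation}
Two distinct rows of $Q$ lie together in $Q_i$ for fewer than $t$ indices $i$, because otherwise they would agree on $y$. A row in $U_i$ shares its class $Q_i$ with an earlier row. Consequently each row $s$ lies in at most $t\,r(s)$ of the sets $U_i$.

In case (ii), let $S_0$ consist of the first five rows of $S$, or of all rows of $S$ if there are fewer. These rows have rank at most $5$, so $S_0$ meets at most $25t<N$ of the sets $U_i$. Choosing $U_i$ disjoint from $S_0$ gives $w(S)=w(S_0)\leq a=p$ by \eqref{eq:rest}.

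In case (i), take $\mu$ from Lemma~\ref{lem:kraft}. Write $\mu(s)=\mu(w(s))$ for a row $s$, and $\mu(Z)=\sum_{s\in Z}\mu(s)$ for a set of rows $Z$. Since $w(S)\leq4h<5h$, we have $\mu(S)<10$. For $s\in S\cap Q$, the rows of $Q$ of ranks $1,\dots,r(s)$ are at least as heavy as $s$, so $r(s)\mu(s)\leq\mu(S\cap Q)$. Expanding the squares gives
\[
\sum_{i=1}^N\mu(U_i\cap Q)^2
\leq t\sum_{\substack{s,s'\in S\cap Q\\ s\neq s'}}\mu(s)\mu(s')+t\sum_{s\in S\cap Q}r(s)\mu(s)^2
\leq2t\,\mu(S\cap Q)^2.
\]
By Cauchy--Schwarz, $\sum_i\mu(U_i\cap Q)\leq\sqrt{2tN}\,\mu(S\cap Q)$. Summing over $Q$, we obtain
\[
\sum_{i=1}^N\mu(U_i)<10\sqrt{2tN}=N.
\]
Thus $\mu(U_i)<1$ for some $i$, and then $w(U_i)\leq h$. By \eqref{eq:rest}, $w(S)\leq a+h=p$.

\emph{Non-derivability.} In both cases $p<2a$; in case (i), $3h=4h$ would imply $4h=5h$. Choose $\chi\colon[N]\to\{0,1\}$ uniformly at random, and put
\[
X_\chi=\St\bigl((\{y\}\cup v_{\chi^{-1}(0)},a),\ (\{y\}\cup v_{\chi^{-1}(1)},a)\bigr).
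\]
Let $\varepsilon=2^{1-t}$, so that $k\varepsilon<\frac12$. We always have $\err(x,y)=2a>p$. A premise $\dep_0(v_I,y)$ fails only if $\chi$ is constant on $I$, which has probability $\varepsilon$. The other premises always hold.

Let $\dep_c(L,R)$ be entailed by $\Sigma_t$. If $y\in L$, it never fails. Otherwise let $I=\{i\mid v_i\in L\}$.
\begin{itemize}
\item Suppose that $|I|\geq t$. The error is $0$ unless $\chi$ is constant on $I$, so the atom fails with probability at most $\varepsilon$.
\item Suppose that $1\leq|I|<t$, and let $\Delta=\{y\}\cup v_{[N]\setminus I}$. Every set of $t$ variables $v_i$ meets $\Delta$, so $\St((\Delta,a))\models\Sigma_t$. At most one satellite of $X_\chi$ has a set disjoint from $L$, and that set is contained in $\Delta$. The error of $(L,R)$ in $X_\chi$ is thus at most its error in $\St((\Delta,a))$, which is at most $c$. The atom never fails.
\item Suppose that $I=\emptyset$. If $R$ contains $y$, or contains at most one $v_j$, the error does not depend on $\chi$. Otherwise it is $a$ or $2a$, and it is $2a$ with probability at least $\frac12$. The atom fails with probability $0$ or at least $\frac12$.
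\end{itemize}
Lemma~\ref{lem:gap} now applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:config}]
Take $c_1\geq\dots\geq c_l$ whose sum exceeds $c_1+\dots+c_5$, and put
\[
b_0=c_1+\dots+c_4,\qquad p=b_0+c_5,\qquad e=4c_5.
\]
Every multiple of $c_5$ is at most $e$. Hence $2e=e$ and $p<c_1+\dots+c_l\leq b_0+e$. In particular $e>0$. Also $e\leq b_0\leq p$.

Suppose that $b_j+e>p$ and that (T2) fails for $b=b_j$. Then there are $b_{j+1}$ and $f_{j+1}$ with
\[
b_{j+1}+f_{j+1}\leq b_j,\qquad b_{j+1}+e>p,\qquad4f_{j+1}\geq e.
\]
This cannot happen for all of $j=0,1,2,3$, since then
\[
p<b_4+e\leq b_4+4\min_jf_j\leq b_4+f_4+f_3+f_2+f_1\leq b_0\leq p.
\]
We thus obtain $b\leq b_0$ that satisfies (T2) and $b+e>p$. We have $e\leq b$, for otherwise $b+e=e\leq p$.

For (T1), let $c$ be a sum of $e$-small elements, the largest of which is $f$. Then $c\leq4f$, so $4c\leq16f=4f<e=4c_5$. Hence $c<c_5$, and $b+c\leq b_0+c_5=p$.
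\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
\emph{Entailment.} Suppose that $X\models\Theta_N$ and $\err(x,y)>p$. Choose deletion sets $Y_i$ for $(x,v_i)$ and $D$ for $(u,y)$, with $w(Y_i)\leq b$ and $w(D)\leq e$. Let $W$ be the set of rows that agree on $xu$ with some row outside $Y_1\cup\dots\cup Y_N$. Put $Z_i=Y_i\cap(D\cup W)$.

First, $(Y_i\setminus Z_i)\cup D$ is a deletion set for $(x,y)$. Indeed, each remaining row lies outside $Y_i$ or in $W$, so it agrees on $xu$ with a row outside $Y_i$. Outside $Y_i$, the variable $x$ determines $v_i$ and hence $u$. Two remaining rows that agree on $x$ therefore agree on $u$. Being outside $D$, they agree on $y$.

It follows that $w(Y_i\setminus Z_i)+e>p$. Since also $w(Y_i\setminus Z_i)+w(Z_i)\leq b$, (T2) shows that $w(Z_i)$ is $e$-small. By (T1), the set $Y=Y_1\cup Z_1\cup\dots\cup Z_N$ has weight at most $p$.

We reach a contradiction by showing that $Y$ is also a deletion set for $(x,y)$. Let $s,s'\notin Y$ agree on $x$. They lie outside $Y_1$, so they agree on $u$. Hence both or neither belong to $W$. If both do, then neither belongs to any $Y_i$, so they agree on all $v_i$ and hence on $y$. If neither does, then each belongs to some $Y_i$ without belonging to $Z_i$. Both are then outside $D$, and again they agree on $y$.

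\emph{Non-derivability.} Choose $m\in[N]$ uniformly at random, let $\varepsilon=1/N$, and put
\[
X_m=\St\bigl((\{u,y,v_1,\dots,v_N\},b),\ (\{v_m,y\},e)\bigr).
\]
Here $\err(x,y)=b+e>p$, and the only premise that can fail is $\dep_b(x,v_m)$.

Let $\dep_c(L,R)$ be entailed by $\Theta_N$. Suppose that the first satellite does not separate $(L,R)$. Then the error equals that in $\St((\{v_m,y\},e))$. This star satisfies $\Theta_N$ because $e\leq b$, so the atom never fails.

Suppose now that the first satellite separates $(L,R)$. The error is $b+e$ if $R$ meets $\{v_m,y\}$, and $b$ otherwise. If $R$ contains at most one $v_j$, the atom fails for at most one $m$ or for all $m$. If $R$ contains distinct variables $v_i$ and $v_j$, consider $\St((\{v_i\},b),(\{v_j\},b))$. It satisfies $\Theta_N$ and has error $2b$ on $(L,R)$. Hence $c\geq2b\geq b+e$, and the atom never fails. Since $k\varepsilon<1$, Lemma~\ref{lem:gap} applies.
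\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$1\Rightarrow2$. Suppose that $\mathbf A_K$ does not derive $\dep_p(x,y)$ from $\Sigma$. By A2, $p$ is not the greatest element. Start with $C=x$, and add $R$ to $C$ whenever $\dep_q(L,R)\in\Sigma$, $L\subseteq C$ and $q\leq p$.

The atom $\dep_p(x,C)$ is derivable at every stage. Initially this follows from A1 and A7. At a step, A1, A6 and A$_{34}$ give $\dep_q(C,CR)$, and then A6 gives $\dep_{p+q}(x,CR)$, where $p+q=p$. Hence $y\not\subseteq C$ for the final $C$.

Let $c$ be the least approximation in $\Sigma$ that exceeds $p$, or any element above $p$ if there is none. Let $\Delta$ be the complement of $C$. Then $\St((\Delta,c))$ satisfies $\Sigma$ but not $\dep_p(x,y)$.

$2\Rightarrow3$. The rules of $\mathbf A_K$ are sound and have at most two premises.

$3\Rightarrow1$. Suppose that $K$ is not idempotent. If $4h<5h$ for some $h$, use Proposition~\ref{prop:threshold}(i). If no sum exceeds the sum of its five largest terms, use Proposition~\ref{prop:threshold}(ii). In the remaining case, use Lemma~\ref{lem:config} and Proposition~\ref{prop:tight}.

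For the last assertion, we need only replace the premises $\dep_0(v_I,y)$. Introduce a variable $z_J$ for each $J\subseteq[N]$ with $|J|\geq2$, and let $z_{\{i\}}$ stand for $v_i$. Add the atoms $\dep_0(z_{J\setminus\{j\}}v_j,z_J)$ with $j=\max J$, and replace each premise $\dep_0(v_I,y)$ by $\dep_0(z_I,y)$. The new premises entail the old ones, and so entail the conclusion.

Substituting $v_J$ for $z_J$ preserves entailments, since in any team we can redefine $z_J$ to be the tuple of values of $v_J$. The substitution turns each new premise into an old premise or a valid atom. A $\vdash_k$-derivation from the new premises would therefore give one from the old premises.
\end{proof}

\subsection{Unary atoms}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Let $K$ be naturally ordered, and suppose that $\mathbf A^1_K$ does not derive $\dep_p(x,y)$ from $\Sigma$. Then $y\neq x$, and $p$ is not the greatest element. We build a star by following Dijkstra's algorithm \cite{Dijkstra} in its primal--dual form.

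Start with $C=x$ and no satellites. Call a premise $\dep_r(u,v)$ \emph{open} if $u\subseteq C$ and $v\notin C$. Give it a \emph{remainder} $\rho$, initially $r$. We maintain
\begin{equation}\label{eq:remainder}
\err(u,v)+\rho=r
\end{equation}
in the current star. While $y\notin C$ and some premise is open, do the following.
\begin{enumerate}
\item Choose an open premise $\dep_r(u,v)$ of least remainder $c$.
\item Add a satellite of weight $c$ whose set is the complement of $C$.
\item Replace the remainder $\rho$ of each open premise by some $\rho'$ with $c+\rho'=\rho$.
\item Add $v$ to $C$.
\end{enumerate}
Among the premises, the new satellite separates exactly the open ones. Hence \eqref{eq:remainder} is preserved, and the star satisfies $\Sigma$. Every satellite separates $(x,y)$, so $\err(x,y)$ is the total weight of the satellites.

Let $T_v$ be this total when $v$ enters $C$, and put $T_u=0$ if $u$ is empty or equals $x$. The premise $\dep_r(u,v)$ that adds $v$ has been open at every step since $u\subseteq C$ first held. By \eqref{eq:remainder} and the choice of $c$, the satellites added in these steps weigh $r$ in total. Thus $T_v=T_u+r$. By induction, using A6 and A3$^1$, the atom $\dep_{T_v}(x,v)$ is derivable.

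If the procedure ends with $y\in C$, then $T_y>p$ by A7, so the star is a counterexample. Otherwise no premise is open. A single satellite on the complement of $C$, with any weight above $p$, then gives a counterexample.

If $K$ is dense in $\Rp$, run the procedure in $\Rp$. Each $T_v$ is a sum of approximations from $\Sigma$, so the derivations above belong to $\mathbf A_K^1$. If $y$ enters $C$, replace each satellite weight by an element of $K$ that is no larger, keeping the total above $p$. No error increases, so we obtain a counterexample over $K$. If $y$ does not enter $C$, choose the weight of the single satellite in $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fence}]
Let $H=\{b\}$ in type 1, and $H=\{c\mid a<c\leq b\}$ in type 2. In both types $H$ is an interval of $K$ with greatest element $b$, lying strictly above $a$. Also $q\leq p\leq b$. We need two further properties.
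\begin{itemize}
\item[(H1)] If $c\leq b$ and $c+q>p$, then $c\in H$.
\item[(H2)] If a finite sum lies in $H$, then one of its terms lies in $H$, and the sum $\nu$ of the other terms satisfies $p+\nu=p$.
\end{itemize}
In type 1, both follow because the elements below $b$ are closed under addition. In type 2, (H1) is immediate. For (H2), if all terms were at most $a$, the first partial sum above $a$ would contradict Definition~\ref{def:obstruction}. So some term $c'$ lies in $H$. The definition gives $a+\min\{c',\nu\}=a$. As $c'>a$, the minimum is $\nu$.

\emph{Entailment.} Suppose that $X\models\Phi_n$ and $\err(x,y)>p$. We show that $\err(x,z_i)\in H$ for all $i$, which contradicts $\dep_a(x,z_{2n})$. For $i=0$, this follows from \eqref{eq:triangle} and (H1). Assume it for some $i<2n$.

If $i$ is odd, then $z_{i+1}$ determines $z_i$. Hence $\err(x,z_i)\leq\err(x,z_{i+1})\leq b$, as required.

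If $i$ is even, let $Y$ be a deletion set for $(x,z_i)$ obtained by keeping heaviest classes. By (H2), there is $s\in Y$ with $w(s)\in H$ such that $\nu=w(Y\setminus\{s\})$ satisfies $p+\nu=p$. Let $P$ be the class kept within the $x$-class of $s$. Then $w(P)\geq w(s)$. As $z_i$ determines $z_{i+1}$, the variable $z_{i+1}$ is constant on every kept class.

If $s$ agreed with $P$ on $z_{i+1}$, then $Y\setminus\{s\}$ would be a deletion set for $(x,z_{i+1})$. This would give $\err(x,y)\leq\nu+p=p$. So $s$ differs from $P$ on $z_{i+1}$, and every deletion set for $(x,z_{i+1})$ contains $s$ or all of $P$. Therefore $w(s)\leq\err(x,z_{i+1})\leq b$, which completes the induction.

\emph{Non-derivability.} Choose $m\in\{0,\dots,2n-1\}$ uniformly at random, and let $\varepsilon=1/n$. Let $X_m$ be the following team, in which all other variables are constant.
\[
\begin{array}{cccccc}
\toprule
\text{weight}&x&z_0,\dots,z_m&z_{m+1},\dots,z_{2n}&y\text{ (type 1)}&y\text{ (type 2)}\\
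\midrule
p&0&0&0&0&0\\
b&0&1&0&1&1\\
a&0&0&1&2&0\\
\bottomrule
\end{array}
\]
In type 1, $\err(x,y)=a+b>p$. In type 2, $\err(x,y)=\min\{2a,b\}=b>p$. For $i\leq m$ we have $\err(x,z_i)\leq b$ and $\err(z_i,y)\leq q$. For $i>m$ we have $\err(x,z_i)\leq a$ and $\err(z_i,y)\leq p$. Thus only the premise linking $z_m$ and $z_{m+1}$ can fail.

Let $\dep_c(u,v)$ be a unary atom entailed by $\Phi_n$, and suppose first that $v\neq y$. Obtain $X'_m$ from $X_m$ by making two variables constant: $y$, and whichever of $z_m,z_{m+1}$ has odd index. Then $X'_m\models\Phi_n$. For all but at most two values of $m$, the column of $v$ is unchanged. For these $m$ we have
\[
\err_{X_m}(u,v)\leq\err_{X'_m}(u,v)\leq c,
\]
because making $u$ constant cannot decrease the error. So the atom fails with probability at most $\varepsilon$.

Now let $v=y$. If $u$ is not among $z_1,\dots,z_{2n}$, the error does not depend on $m$. If $u=z_i$ with $i\geq1$, the error is at most $p$. The star $\St((\{z_0,y\},p))$ satisfies $\Phi_n$ and has error $p$ on $(z_i,y)$. Hence $c\geq p$, and the atom never fails. Since $k\varepsilon<1$, Lemma~\ref{lem:gap} applies.
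\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unary}]
A finitely generated monoid is a monotone image of some $\N^d$ with the product order, so it is well-ordered by Dickson's lemma. Proposition~\ref{prop:complete} gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. By Proposition~\ref{prop:fence}, it remains to find an obstruction when $K$ is not naturally ordered.

Let $b$ be least such that $b\notin a_0+K$ for some $a_0<b$, and fix such an $a_0$. Then $a_0+b>b$. By minimality, whenever $c\leq d<b$, there is $h$ with $c+h=d$.

We first show that $b$ is not a sum of two smaller elements. Suppose that $b=c+c'$ with $c,c'<b$. If $a_0\leq c$, then $c\in a_0+K$, and so $b\in a_0+K$. Otherwise $a_0=c+h$, where $h<c'$ because $a_0<b$. Writing $c'=h+h'$ gives $b=a_0+h'$. Both cases contradict the choice of $a_0$.

If the elements below $b$ are closed under addition, then $a_0<b$ is an obstruction of type 1. Otherwise some element below $b$ has a multiple that is at least $b$. Let $g$ be the least such element.

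We claim that $g+h=g$ for all $h<g$. Write $g=h+h'$, so that $h'\leq g$. If $h'<g$, then $g\leq2\max\{h,h'\}$ contradicts the minimality of $g$. Hence $h'=g$, as claimed.

Let $j\geq1$ be greatest with $jg<b$, and put $a=jg$. Then $b\leq a+g\leq2a$. An element strictly between $a$ and $b$ would have the form $a+h$ with $h<g$, but $a+h=a$ by the claim. So there is no such element.

Finally, suppose that $c\leq c'$ and $a<c+c'\leq b$. Then $c+c'=b$, so $c'=b$. We have $c<b$, since otherwise $a_0+b\leq2b=b$. Now $a+c\leq b+c=b$, and equality is impossible because $a,c<b$. Hence $a+c=a$, and $a<b$ is an obstruction of type 2.
\end{proof}

For the last two theorems, call a positive element of $K\subseteq\Rp$ \emph{irreducible} if it is not a sum of two positive elements of $K$.

\begin{lem}\label{lem:real}
Let $K$ be a submonoid of $\Rp$ that is neither cyclic nor dense. There are $g,a,b\in K$ with $0<g\leq a<b\leq a+g$ such that every element of $K$ in $(0,g]\cup(a,b]$ is irreducible.
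\end{lem}

\begin{proof}
Since $K$ is not dense, $m=\inf(K\setminus\{0\})$ is positive. All elements of $K\cap[m,2m)$ are irreducible. If this set contains two elements $g<b$, take $a=g$.

Otherwise it equals $\{m\}$, and we take $g=m$. As $K$ is not cyclic, we can put $b^*=\inf(K\setminus m\N)$ and choose $b\in K\setminus m\N$ with $b<b^*+m$. Let $a=\lfloor b/m\rfloor m$. No element of $(a,b]$ is a multiple of $m$. If such an element were a sum of two positive elements of $K$, one summand would lie outside $m\N$. The sum would then be at least $b^*+m>b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
A cyclic monoid is naturally ordered, so Proposition~\ref{prop:complete} covers both positive cases. Otherwise the pair $a<b$ from Lemma~\ref{lem:real} is an obstruction of type 2, and Proposition~\ref{prop:fence} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
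Fix $g,a,b$ from Lemma~\ref{lem:real} and put $p=a+g$, so that $b\leq p<b+g$. For $K=\{0,2,3,4,\dots\}$ we can take $g=a=2$, $b=3$ and $p=4$.

We reduce from Set Splitting, which asks whether points can be coloured with two colours so that none of the given sets is monochromatic. It is NP-complete for sets of size at most three \cite[Problem SP4]{GJ}. Write each set as $\{i,j,l\}$, allowing repetitions.

Introduce \emph{Boolean variables} $A$ and $B$, and $u_i$ and $u_i'$ for each point $i$. Form the clauses
\begin{align*}
&(u_i=A)\lor(u_i'=A),\qquad(u_i=B)\lor(u_i'=B)&&\text{for each point }i,\\
&(u_i'=u_j)\lor(u_i'=u_l)&&\text{for each set }\{i,j,l\}.
\end{align*}
Over a two-element domain with $A\neq B$, the first two clauses say that $u_i'\neq u_i$. So the clauses have such a solution exactly when the required colouring exists.

Let $\Sigma$ consist of the following atoms.
\begin{itemize}
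\item $\dep_b(x,z)$ and $\dep_b(z,y)$, for every Boolean variable $z$.
\item $\dep_g(x,A)$ and $\dep_g(B,y)$.
\item For each clause $(z_1=z_2)\lor(z_3=z_4)$, with two new variables $f,f'$, the atoms
\[
\dep_0(z_1,f),\quad\dep_0(z_2,f),\quad\dep_b(f,f'),\quad\dep_0(f',z_3),\quad\dep_0(f',z_4).
\]
\item $\dep_0(y,z)$, for every variable $z$ used above.
\end{itemize}
This set is computable in polynomial time. We show that $\Sigma\not\models\dep_p(x,y)$ exactly when the clauses have a solution.

Suppose that they have one. Represent the value of each Boolean variable $z$ by a set $S_z\in\{\{\alpha\},\{\beta\}\}$, with $S_A=\{\alpha\}$ and $S_B=\{\beta\}$. Put $S_x=\emptyset$ and $S_y=\{\alpha,\beta\}$. For each clause put $S_f=S_{z_1}\cap S_{z_2}$ and $S_{f'}=S_{z_3}\cup S_{z_4}$. In the star
\[
\St\bigl((\{z\mid\alpha\in S_z\},g),\ (\{z\mid\beta\in S_z\},b)\bigr),
\]
the error of $(u,v)$ is the weight of $S_v\setminus S_u$, where $\alpha$ weighs $g$ and $\beta$ weighs $b$. Each clause is true, so each $S_{f'}\setminus S_f$ has at most one element. Hence the star satisfies $\Sigma$, while $\err(x,y)=g+b>p$.

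Conversely, suppose that $X\models\Sigma$ and $\err(x,y)>p$. After merging rows, we may assume that distinct rows differ on $y$. Fix an ordering of the rows by non-increasing weight. Let $S$ be the set of rows that are not first in their $x$-class, so that $w(S)=\err(x,y)>p$. For each variable $z$, let $S_z$ be the set of rows in $S$ that are first in their $xz$-class. Then $S_x=\emptyset$ and $S_y=S$. We claim that
\begin{equation}\label{eq:leaders}
w(S_v\setminus S_u)\leq\err(u,v).
\end{equation}
Fix an $xu$-class, and let $F$ be the set of first rows of its $xuv$-classes. A deletion set for $(u,v)$ contains all but at most one row of $F$. Its weight within the class is therefore at least the weight of $F$ without its first row. Every row of $S_v\setminus S_u$ in the class belongs to $F$ and is not its first row. Summing over the $xu$-classes proves \eqref{eq:leaders}.

By \eqref{eq:leaders}, $w(S_B)\leq b$ and $w(S\setminus S_B)\leq g$. Since $w(S)>a+g\geq b$, it follows that $w(S_B)\in(a,b]$ and $w(S\setminus S_B)\in(0,g]$. Both weights are irreducible. Hence $S_B=\{\beta\}$ and $S=\{\alpha,\beta\}$ for two rows $\alpha,\beta$, with $w(\beta)>g$.

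For a Boolean variable $z$, both $S_z$ and $S\setminus S_z$ weigh at most $b<w(S)$. So $S_z$ is $\{\alpha\}$ or $\{\beta\}$. As $w(S_A)\leq g$, we have $S_A=\{\alpha\}$. For each clause, \eqref{eq:leaders} gives
\[
S_f\subseteq S_{z_1}\cap S_{z_2},\qquad S_{f'}\supseteq S_{z_3}\cup S_{z_4},\qquad w(S_{f'}\setminus S_f)\leq b.
\]
If both $S_{z_1}\neq S_{z_2}$ and $S_{z_3}\neq S_{z_4}$, then $S_{f'}\setminus S_f=S$, whose weight exceeds $b$. Thus $z\mapsto S_z$ satisfies every clause.
\end{proof}

\end{document}
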